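# A short proof of the existence of weak optimal solutions in set optimization under a Palais-Smale condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Ha introduced a slope for set-valued maps and proved an existence theorem for weak optimal solutions under a Palais-Smale condition. The theorem concerns a $K$-bounded, $K$-upper semicontinuous, $K$-compact-valued map $F$ with nonempty closed domain in a complete metric space, where the ordering cone $K$ has nonempty interior. We give a short self-contained proof by minimizing the distance from a fixed point to $F(x)+K$. The same method yields Ha's slope criterion for error bounds. It also shows that the hypotheses of the existence theorem give an optimal solution, not only a weak one.

**Keywords** Set optimization · slope · Palais-Smale condition · distance function · optimal solution · error bound

## 1 Introduction

In Kuroiwa's approach to set optimization [9], the values of a map $F:X\rightrightarrows Y$ are compared as sets, by means of a cone $K\subset Y$. Ha [6] defined a slope $|\nabla F|$ adapted to this approach. That paper culminates in an existence theorem [6, Theorem 6]: a $K$-bounded, $K$-upper semicontinuous, $K$-compact-valued map on a complete metric space has a global weak minimizer if it satisfies a Palais-Smale condition. When $F$ may have empty values, a closedness assumption is also needed. It is tacit in [6], and we state it explicitly (see Remark 1).

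The proof in [6], the only one we know, rests on two results of [5]: a set-valued Ekeland principle and the existence of approximate set minimizers. The principle is applied on a sequence of lower level sets, which requires a lemma on the slopes of restrictions of $F$. The passage to the limit then uses scalar characterizations of the set relations and a triangle inequality for a Hausdorff-type bifunction.

We replace these steps by one observation. Fix a point $p\notin F(X)+K$ and let $f(x)$ be the distance from $p$ to $F(x)+K$. If $F(u)+K$ contains the $t$-neighborhood of $F(x)$, then $f(u)\le f(x)-t$. Consequently, $F$ has small slope at Ekeland points of $f$, and minimizers of $f$ are weak minimizers of $F$. We use definitions from [6] but none of its results. The only other tool is the scalar Ekeland principle, whose short proof is included.

The ingredients have earlier sources. Combining Ekeland's principle with a Palais-Smale condition is the classical scalar argument [1, 3], and minimizing the distance to a utopia point is a classical device of multicriteria optimization [12]. The function $f$ coincides with the function $g_{F,p}$ of [6, Section 3], which is not minimized in the existence proof there. Scalarizations of Gerstewitz type have been applied to set relations in [7, 8]. The work closest to ours is that of Fakhar, Hajisharifi and Soltani [4], who obtain weak solutions by minimizing one such scalarization under coercivity or asymptotic conditions. What we add is that the single function $f$ controls both the slope and the order bounds in Ha's Palais-Smale condition.

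Section 2 contains the definitions and Ekeland's principle. The existence theorem is proved in Section 3. Section 4, which is not needed for that proof, treats error bounds and optimal solutions.

## 2 Preliminaries

Let $(X,d)$ be a complete metric space and $Y$ a Banach space with closed unit ball $\mathbb B$. Let $K\subset Y$ be a nontrivial closed pointed convex cone with nonempty interior. We write $d(y;A)$ for the distance from a point to a set, with $d(y;\emptyset)=+\infty$, and put $[t]^+=\max\{t,0\}$.

Fix $e\in Y$ with $e+\mathbb B\subset K$. Then $-e\notin K$, and
$$r\mathbb B\subset (K-re)\cap(re-K)\qquad\text{for all } r\ge 0. \tag{1}$$

For nonempty sets $A,B\subset Y$, write
$$A\preceq_l B\iff B\subset A+K,\qquad A\prec_l B\iff B\subset A+\operatorname{int}K .$$
Following [11], a set is *$K$-bounded* if it lies in $M+K$ for some bounded set $M$. By (1), it then lies in $K-ce$ for some $c\geq0$. A set is *$K$-compact* if every cover of it by sets $U_\alpha+K$, with $U_\alpha$ open, has a finite subcover. In particular, compact sets are $K$-compact.

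For $F:X\rightrightarrows Y$ and nonempty $A\subset Y$, put
$$\operatorname{dom}F=\{x: F(x)\ne\emptyset\},\qquad [F\preceq_l A]=\{x: A\subset F(x)+K\}.$$

**Definition 1**

(i) $F$ is *$K$-bounded* if $F(X)$ is $K$-bounded.

(ii) $F$ is *$K$-upper semicontinuous* ($K$-u.s.c.) if, for each $x\in\operatorname{dom}F$ and $\epsilon>0$, we have $F(u)\subset F(x)+\epsilon\mathbb B+K$ for all $u$ near $x$.

(iii) A point $x\in\operatorname{dom}F$ is a *global weak $\preceq_l$-minimizer* if every $u\in\operatorname{dom}F$ satisfies $F(u)+K=F(x)+K$ or $F(u)\not\prec_l F(x)$. It is a *local* one if this holds for all $u\in\operatorname{dom}F$ near $x$.

(iv) A point $x\in\operatorname{dom}F$ is a *global $\preceq_l$-minimizer* if $F(u)\preceq_l F(x)$ always implies $F(x)\preceq_l F(u)$.

The slope is built from the Hiriart-Urruty signed distance and an associated bifunction:
$$\Delta_{-K}(y)=d(y;-K)-d(y;Y\setminus(-K)),\qquad h(A,B)=\sup_{b\in B}\inf_{a\in A}\Delta_{-K}(a-b).$$

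**Definition 2** [6] The *slope* of $F$ at $x\in\operatorname{dom}F$ is $|\nabla F|(x)=0$ if $x$ is a local weak $\preceq_l$-minimizer, and otherwise
$$|\nabla F|(x)=\limsup_{u\to x,\ u\in\operatorname{dom}F\setminus\{x\}}\frac{-h(F(u),F(x))}{d(u,x)} .$$

The slope is nonnegative. Indeed, in the second case there are points $u\ne x$ arbitrarily near $x$ with $F(u)\prec_l F(x)$. For these points $h(F(u),F(x))\le0$, because $\Delta_{-K}\le 0$ on $-K$.

**Definition 3** [6] $F$ satisfies the *Palais-Smale condition* (PS) if a sequence $\{x_n\}\subset\operatorname{dom}F$ has a convergent subsequence whenever $|\nabla F|(x_n)\to0$ and there are nonempty $K$-bounded sets $A_1,A_2$ with $A_1\preceq_l F(x_n)\preceq_l A_2$ for all $n$.

We recall Ekeland's principle with its standard proof.

**Proposition 1** [3] *Let $f:X\to[0,+\infty]$ be lower semicontinuous (l.s.c.), let $f(z_0)<+\infty$ and let $\epsilon>0$. Then there is $z\in X$ such that*
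$$f(z)+\epsilon d(z,z_0)\le f(z_0)\qquad\text{and}\qquad f(z)\le f(u)+\epsilon d(u,z)\quad\text{for all }u\in X.$$

*Proof* The set $S(x)=\{u: f(u)+\epsilon d(u,x)\le f(x)\}$ is closed and contains $x$, and $u\in S(x)$ implies $S(u)\subset S(x)$. Choose $z_{n+1}\in S(z_n)$ with $f(z_{n+1})\le\inf_{S(z_n)}f+2^{-n}$. Every $u\in S(z_{n+1})$ satisfies $\epsilon d(u,z_{n+1})\le 2^{-n}$. By completeness, the nested sets $S(z_n)$ have exactly one common point $z$. Then $z\in S(z_0)$ and $S(z)=\{z\}$. □

## 3 Existence of weak optimal solutions

The following is [6, Theorem 6].

**Theorem 1** *Let $F$ be $K$-bounded, $K$-u.s.c. and $K$-compact-valued, with nonempty closed domain. If $F$ satisfies (PS), then it has a global weak $\preceq_l$-minimizer.*

Before the proof, we translate the conditions $h(A,B)<0$ and $A\prec_l B$ into an inclusion.

**Lemma 1** *Let $A,B\subset Y$ be nonempty. The inclusion $B+t\mathbb B\subset A+K$ holds*

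*(i) whenever $0<t<-h(A,B)$;*

*(ii) for some $t>0$, if $A\prec_l B$ and $B$ is $K$-compact.*

*Proof* (i) Given $b\in B$, choose $a\in A$ with $\Delta_{-K}(a-b)<-t$. Then $a-b+t\mathbb B\subset-K$, that is, $b+t\mathbb B\subset a+K$.

(ii) The open sets $A+te+\operatorname{int}K$, $t>0$, cover $B$, are unchanged by adding $K$, and grow as $t$ decreases. So one of them contains $B$. Now use $te+t\mathbb B\subset K$. □

*Proof of Theorem 1* Choose $c$ with $F(X)\subset K-ce$. The point $p=-(c+1)e$ lies outside $F(X)+K$. Define
$$f(x)=d(p;F(x)+K),\qquad m=\inf_X f .$$
The function $f$ is nonnegative, and it is finite exactly on the closed set $\operatorname{dom}F$. It is l.s.c., because $F(u)\subset F(x)+\epsilon\mathbb B+K$ gives $f(u)\ge f(x)-\epsilon$. Moreover, for $x\in\operatorname{dom}F$ and $t>0$,
$$F(x)+t\mathbb B\subset F(u)+K\quad\Longrightarrow\quad f(u)\le f(x)-t. \tag{2}$$
Indeed, for each $y\in F(x)+K$ the ball $y+t\mathbb B$ lies in $F(u)+K$. It therefore misses $p$, and $f(u)\le d(p;y+t\mathbb B)=\|p-y\|-t$.

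Proposition 1 provides points $x_n$, $n\ge1$, with
$$f(x_n)\le m+\tfrac1n,\qquad f(x_n)\le f(u)+\tfrac1n d(u,x_n)\quad\text{for all }u\in X.$$
If $u\in\operatorname{dom}F$ and $0<t<-h(F(u),F(x_n))$, then Lemma 1(i) and (2) give
$$t\le f(x_n)-f(u)\le \tfrac1n d(u,x_n).$$
Thus $-h(F(u),F(x_n))\le\frac1n d(u,x_n)$ for all $u\in\operatorname{dom}F$, and $0\le|\nabla F|(x_n)\le\frac1n$.

Put $r=m+2$. Since $f(x_n)<r$, the set $F(x_n)+K$ meets $p+r\mathbb B$, so by (1) it contains $p+re$. Hence
$$\{-ce\}\preceq_l F(x_n)\preceq_l\{p+re\}. \tag{3}$$
By (PS), a subsequence of $\{x_n\}$ converges to some $\bar x$. Lower semicontinuity gives $f(\bar x)=m$, and in particular $\bar x\in\operatorname{dom}F$.

If $F(u)\prec_l F(\bar x)$ for some $u$, then Lemma 1(ii) and (2) give $f(u)<m$, which is impossible. So $\bar x$ is a global weak $\preceq_l$-minimizer. □

*Remark 1* The assumption on the domain is automatic when $F$ has nonempty values. Otherwise some closedness assumption is necessary. Take $X=Y=\mathbb R$, $K=\mathbb R_+$, $F(x)=\{x\}$ for $x>0$ and $F(x)=\emptyset$ for $x\le0$. The slope equals $1$ throughout the domain, so (PS) holds vacuously. All other hypotheses hold too, but there is no weak minimizer.

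In [6], closedness enters when a nonempty level set $L=[F\preceq_l A]$ is treated as a complete metric space. Our proof also works if one such $L$ is assumed closed in place of $\operatorname{dom}F$. Redefine $f=+\infty$ outside $L$. Then $f$ is l.s.c., and (2) remains true because its hypothesis and $x\in L$ force $u\in L$. The rest is unchanged.

*Remark 2* The construction of the points $x_n$ uses neither (PS) nor $K$-compactness. It therefore also proves [6, Theorem 7]: a $K$-bounded, $K$-u.s.c. map with nonempty closed domain has points of arbitrarily small slope.

## 4 Error bounds for a lower level set and existence of optimal solutions

Replacing the point $p$ by a set gives the slope criterion of [6, Theorem 5], in the quantitative form of inequality (7) there. The map $F$ need not be $K$-bounded.

**Theorem 2** *Let $F$ be $K$-u.s.c. and $K$-compact-valued, with nonempty closed domain. Let $A\subset Y$ be nonempty and $K$-bounded, and put $L=[F\preceq_l A]$. If $|\nabla F|\ge\rho>0$ on $\operatorname{dom}F\setminus L$, then $L\neq\emptyset$ and*
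$$\rho\, d(x;L)\le[h(F(x),A)]^+\qquad\text{for all }x\in\operatorname{dom}F.$$

We first express the right-hand side through distances.

**Lemma 2** *Let $F$, $A$ and $L$ be as in Theorem 2, with no assumption on the slope. Put*
$$g(x)=\sup_{a\in A}d(a;F(x)+K).$$
*Then $g$ is l.s.c., $g(x)=[h(F(x),A)]^+<+\infty$ on $\operatorname{dom}F$, and $L=\{x:g(x)=0\}$. In particular, $L$ is closed.*

*Proof* Each function $d(a;F(\cdot)+K)$ is l.s.c., as in Section 3, hence so is $g$. The formula for $g$ follows from $[\Delta_{-K}(y-a)]^+=d(a;y+K)$, since $[\,\cdot\,]^+$ commutes with infima and suprema. If $A\subset K-ce$ and $y\in F(x)$, then $g(x)\le\|y+ce\|$.

The description of $L$ follows from the standard fact that $F(x)+K$ is closed. To check this fact, let $y\notin F(x)+K$. Since $K$ is closed, the nested sets $Y\setminus(y+te-K)$, $t>0$, are open and cover $F(x)$. They are unchanged by adding $K$, so one of them contains $F(x)+K$. By (1), its complement is a neighborhood of $y$. □

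*Proof of Theorem 2* Let $x\in\operatorname{dom}F$ and $0<\epsilon<\rho$. Apply Proposition 1 to $g$ with $z_0=x$, and let $z\in\operatorname{dom}F$ be the resulting point.

Suppose that $g(z)>0$. Then $|\nabla F|(z)>\epsilon$, so there are $u\in\operatorname{dom}F$ near $z$ and $t>0$ with
$$\epsilon d(u,z)<t<\min\{g(z),\,-h(F(u),F(z))\}.$$
By Lemma 1(i), $F(z)+K+t\mathbb B\subset F(u)+K$. Hence, for every $a\in A$,
$$d(a;F(u)+K)\le[d(a;F(z)+K)-t]^+\le g(z)-t.$$
This gives $g(u)+\epsilon d(u,z)<g(z)$, contrary to the choice of $z$.

Therefore $z\in L$ and $\epsilon d(x;L)\le\epsilon d(x,z)\le g(x)$. Let $\epsilon\uparrow\rho$. □

Finally, the usual compactness argument of set optimization (cf. [10]), applied to the minimizers of $f$, strengthens the conclusion of Theorem 1.

**Corollary 1** *Under the assumptions of Theorem 1, including (PS), $F$ has a global $\preceq_l$-minimizer.*

*Proof* Let $S$ be the set of minimizers of the function $f$ from the proof of Theorem 1. It is nonempty and closed. That proof shows that each point of $S$ satisfies the bounds (3) and is a weak minimizer, hence has slope zero. By (PS), $S$ is compact.

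For $x\in S$, the set $[F\preceq_l F(x)]$ contains $x$ and is closed by Lemma 2. It lies in $S$, because $F(u)\preceq_l F(x)$ implies $f(u)\le f(x)$. Preorder $S$ by comparing the values of $F$ under $\preceq_l$. By the finite intersection property, every chain has a lower bound, so Zorn's lemma gives a minimal element $\bar x$. If $F(u)\preceq_l F(\bar x)$, then $u\in S$, and therefore $F(\bar x)\preceq_l F(u)$. □

## References

1. Aubin JP, Ekeland I (1984) Applied Nonlinear Analysis. Wiley, New York
2. Azé D, Corvellec JN (2004) Characterizations of error bounds for lower semicontinuous functions on metric spaces. ESAIM Control Optim. Calc. Var. 10: 409-425. (The scalar model for Theorem 2 and for its proof by Ekeland's principle.)
3. Ekeland I (1974) On the variational principle. J. Math. Anal. Appl. 47: 324-353
4. Fakhar F, Hajisharifi HR, Soltani Z (2023) Existence of weak efficient solutions of set-valued optimization problems. arXiv:2311.07927
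5. Ha TXD (2005) Some variants of the Ekeland variational principle for a set-valued map. J. Optim. Theory Appl. 124: 187-206
6. Ha TXD (2020) A new concept of slope for set-valued maps and applications in set optimization studied with Kuroiwa's set approach. Math. Methods Oper. Res., doi:10.1007/s00186-019-00676-8. (Statement numbers refer to the manuscript version.)
7. Hamel A, Löhne A (2006) Minimal element theorems and Ekeland's principle with set relations. J. Nonlinear Convex Anal. 7: 19-37
8. Hernández E, Rodríguez-Marín L (2007) Nonconvex scalarization in set optimization with set-valued maps. J. Math. Anal. Appl. 325: 1-18
9. Kuroiwa D (1998) The natural criteria in set-valued optimization. RIMS Kokyuroku 1031: 85-90
10. Kuroiwa D (2003) Existence theorems of set optimization with set-valued maps. J. Inf. Optim. Sci. 24: 73-84
11. Luc DT (1989) Theory of Vector Optimization. Springer, Berlin
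12. Yu PL (1973) A class of solutions for group decision problems. Management Sci. 19: 936-946
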